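# Sharp High-Probability Regret in Nonparametric Contextual Bandits via Balanced Log-Partition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaining is the standard way to compete with a large class of policies. Under full feedback it gives $\sqrt T$ regret whenever the metric entropy grows like $\varepsilon^{-p}$ with $p<2$. Under bandit feedback the known bounds deteriorate as soon as $p>1$, and this threshold has been conjectured to be an artifact of the analysis. We determine the minimax high-probability regret against classes of randomized policies with entropy at most $\mathcal E$, for every nonincreasing $\mathcal E\ge\log K$. With $K$ actions, $T$ rounds and failure probability $\delta\le 1/T$, it is, up to absolute constants and a cap at $T$,

$$\inf_{0<\alpha\le1}\Big\{\alpha KT+\sqrt{KT\textstyle\int_\alpha^1\mathcal E(\varepsilon)\,d\varepsilon}\Big\}+\sqrt{KT\log(1/\delta)}.$$

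The upper bound holds against adaptive adversaries, and the lower bound holds for i.i.d. data. In particular, the threshold $p=1$ is real, and beyond it the rate is $(KT)^{p/(p+1)}$. Our algorithm plays the gradient of a recursive log-partition function with one learning rate per node. It also shows that the link function matters: for linear scores in a Hilbert space, softmax policies admit $\widetilde O(\sqrt T)$ regret, while rectified policies force $\widetilde\Omega(T^{2/3})$.

## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, chooses one of $K$ actions, and observes the loss of that action only. In the agnostic formulation there is no model for the losses, and the learner competes with the best policy in a given class. For $N$ policies, regret $O(\sqrt{KT\log(N/\delta)})$ is achievable with probability $1-\delta$ [2, 6]. Many classes of interest, however, are infinite families of randomized policies, whose size is measured by metric entropy.

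Suppose the entropy at scale $\varepsilon$ is $\varepsilon^{-p}$. With full feedback, the optimal regret is $T^{\max\{1/2,\,1-1/p\}}$ up to logarithms [24]. With bandit feedback, Foster and Krishnamurthy [13] nonconstructively obtained expected regret $\widetilde O((KT)^{(p+2)/(p+4)})$ for $p\le2$ and $\widetilde O((KT)^{p/(p+1)})$ for $p\ge 2$. For i.i.d. data, Bibaut, Chambaz and van der Laan [8] obtained $\widetilde O(\sqrt T)$ regret with high probability when the entropy is integrable, that is, when $p<1$. They conjectured that the role of integrability is purely technical.

The obstacle is importance weighting. Two policies at distance $\varepsilon$ have nearly equal losses, but their loss estimates can be far apart when they differ on a rarely played action. This raises two questions: how much of the gain from chaining survives, and whether some other method could do better.

In this paper we answer both for high-probability regret. Our results are as follows.

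- We analyze *Balanced Hedge*, which runs on a tree of advice and follows the gradient of a recursive log-partition function (Section 3).
- We prove that it attains the bound displayed in the abstract, and we prove a matching lower bound for i.i.d. data (Section 4). There is no logarithmic gap in $K$, $T$, $\delta$ or the entropy. For $1<p<2$, the optimal exponent $p/(p+1)$ improves on $(p+2)/(p+4)$.
- We show that the $\sqrt T$ guarantee of [8] cannot be extended to any $p>1$, even at constant confidence. For $1<p<2$, the same hard class admits $O(\sqrt T)$ *expected* regret, so the two criteria have polynomially different minimax rates (Section 4).
- We show that softmax policies escape the lower bound and obey Dudley's integral, whereas rectified linear policies do not (Section 5).

### 1.1 Related work

**Nonparametric contextual bandits.** The closest works are [13] and [8]. The bounds of [13] are stated for a margin benchmark, and its authors note that they also apply to the induced randomized policies. The algorithm of [8] is oracle-efficient, while our results are information-theoretic. Cesa-Bianchi et al. [9] study Lipschitz policies and gain from chaining under one-sided feedback. Eldowa and Gaillard [12] do so under two-point feedback. Foster and Rakhlin [14] give optimal rates under realizability, where the entropy is that of the loss model.

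**Chaining and log-partition functions.** Exponential weights on the increments of a chain appear in [10, 15], and a hierarchy of Exp4 learners appears in [9]. We use a technique of Bai, Jin, Mei, Song and Yu [3]: write the log-partition function of Hedge as a recursion over a tree, rescale it separately at each node, and play its gradient. Their tree is a game tree, and their scales come from the balanced policies of [4]. Our loss estimator uses implicit exploration [19, 23]. Jia, Polyanskiy and Rakhlin [18] used the entropy of square roots for the logarithmic loss.

**Lower bounds.** High-probability lower bounds for multi-armed bandits are due to Gerchinovitz and Lattimore [16]. Our construction uses the tension between a safe action and costly exploration, as in [20, 22]. It hides a good expert in one of several groups of actions, as in [17, 11]. The periodic signal in our linear example is of the kind studied in [25].

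## 2 Preliminaries

### 2.1 Contextual bandits and high-probability regret

Let $K\ge2$. In round $t\in[T]$, the environment picks a context $x_t\in\mathcal X$ and a loss vector $\ell_t\in[0,1]^K$. The learner sees $x_t$, draws $a_t\sim p_t$, and observes $\ell_t(a_t)$. The *transcript* is $(x_t,a_t,\ell_t(a_t))_{t\le T}$. A policy maps contexts to distributions on $[K]$, and the regret against a class $\Pi$ is

$$\mathrm{Reg}(T):=\sup_{\pi\in\Pi}\sum_{t=1}^T\big(\ell_t(a_t)-\langle\pi(x_t),\ell_t\rangle\big).$$

**Environments.** An *adaptive* environment may choose $(x_t,\ell_t)$ using everything that happened before round $t$. An *i.i.d.* environment draws these pairs independently from one distribution.

**Minimax values.** Let $R^{\rm adv}_{T,\delta}(\Pi)$ be the infimum of all $R$ for which some learner guarantees $\mathbb P(\mathrm{Reg}(T)>R)\le\delta$ in every adaptive environment. The learner knows $\Pi$, $T$ and $\delta$. Define $R^{\rm iid}_{T,\delta}(\Pi)$ likewise, so that $R^{\rm iid}_{T,\delta}\le R^{\rm adv}_{T,\delta}\le T$. Throughout, $\iota:=\log(2/\delta)$. Inequalities and scalar functions apply to vectors coordinatewise.

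### 2.2 Entropy

Let $\mathcal G$ be a class of maps $\mathcal X\to\mathbb R^K$. A *sequential $\varepsilon$-cover* is a set $V$ of maps from finite context sequences to $\mathbb R^K$ with the following property: for each $g\in\mathcal G$ and each $x_{1:T}$, some $v\in V$ satisfies $\|v(x_{1:t})-g(x_t)\|_\infty\le\varepsilon$ for all $t$. A cover in the supremum norm is a special case.

A *profile* is a nonincreasing function $\mathcal E:(0,1]\to[0,\infty)$. We say that $\mathcal G$ has *entropy at most $\mathcal E$* if it has a sequential $\varepsilon$-cover of size at most $e^{\mathcal E(\varepsilon)}$ for every $\varepsilon$. We write

$$\Psi(\mathcal E):=\inf_{0<\alpha\le1}\Big\{\alpha KT+\sqrt{KT\textstyle\int_\alpha^1\mathcal E(\varepsilon)\,d\varepsilon}\Big\}.$$

## 3 Balanced Hedge on advice trees

### 3.1 A recursive log-partition function

**Advice trees and plans.** An *advice tree* is a finite rooted tree whose internal nodes are *sum nodes* or *choice nodes*. The children of $u$ form the set $\mathcal C(u)$. In round $t$, each leaf $u$ offers a vector $z_t(u)\in\mathbb R^K_{\ge0}$ determined by $x_{1:t}$.

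A *plan* $w$ starts at the root, keeps every child of each sum node it reaches, and keeps one child of each choice node it reaches. Its advice $z_t(w)$ is the sum of the advice of its leaves. We require $z_t(w)\in[0,2]^K$ for every plan. Plans of a subtree are defined in the same way.

**The potential.** Give each choice node a learning rate $\eta_u>0$. For a vector $S$ of scores indexed by the leaves, set

$$F_u(S):=\begin{cases}S(u)&u\text{ a leaf},\\ \sum_{v\in\mathcal C(u)}F_v(S)&u\text{ a sum node},\\ \frac1{\eta_u}\log\Big(\frac1{|\mathcal C(u)|}\sum_{v\in\mathcal C(u)}e^{\eta_uF_v(S)}\Big)&u\text{ a choice node}.\end{cases}$$

Let $F$ be the value at the root. By induction, $F$ is convex, $F(0)=0$, and every plan satisfies

$$F(S)\ge\sum_{\text{leaves }u\text{ of }w}S(u)-\mathrm{pen}(w),\qquad \mathrm{pen}(w):=\sum_{\text{choice nodes }u\text{ of }w}\frac{\log|\mathcal C(u)|}{\eta_u}.\tag{1}$$

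Consider the random plan that keeps child $v$ of a choice node $u$ with probability $P(v|u)\propto e^{\eta_uF_v(S)}$. By the chain rule, it contains leaf $u$ with probability $\partial_uF(S)$. Its mean advice is therefore

$$\bar z_t(S):=\sum_{\text{leaves }u}\partial_uF(S)\,z_t(u)\in[0,2]^K.$$

**Balancing.** A choice node $u$ has *width* $\omega_u$ if any two plans $w,w'$ of its subtree always satisfy $\|\sqrt{z_t(w)}-\sqrt{z_t(w')}\|_\infty\le\omega_u$. The tree is *$\beta$-balanced* if $\sum\eta_u\omega_u^2\le\beta$ over the choice nodes of every root-to-leaf path.

**Lemma 1 (Stability).** *In a $\beta$-balanced tree, for all $S$ and all $g,g'\in\mathbb R^K_{\ge0}$,*

$$F\big(S+\langle z_t(\cdot),g-g'\rangle\big)-F(S)\le e^{2\beta\|g\|_1}\langle\bar z_t(S),g\rangle-e^{-2\beta\|g'\|_1}\langle\bar z_t(S),g'\rangle .$$

The proof is in Appendix B.1. The error of the linear approximation is proportional to the mean advice, and this factor will cancel an importance weight.

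### 3.2 Algorithm and regret bound

> **Algorithm 1 (Balanced Hedge).** Input: a $\beta$-balanced advice tree. Set $S_0=0$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$. Compute $\bar z_t=\bar z_t(S_{t-1})$ and $M_t=\|\bar z_t\|_1$.
> 2. Draw $a_t\sim p_t:=\bar z_t/M_t$, with $p_t$ uniform if $M_t=0$.
> 3. Set $q_t=\max\{1,M_t\}\,p_t$, $\ c_t=\mathbb 1\{M_t\le1\}$, and $\hat\ell_t=\dfrac{\ell_t(a_t)}{q_t(a_t)+4\beta}\,e_{a_t}$.
> 4. For each leaf $u$, set $S_t(u)=S_{t-1}(u)+\langle z_t(u),c_t\mathbf 1-\hat\ell_t\rangle$.

The baseline $c_t$ rewards total mass whenever the mean advice has too little of it. This allows the advice to be unnormalized.

**Theorem 2 (Regret of Balanced Hedge).** *Let $\beta\le1/(6K)$. In any adaptive environment, the following holds with probability at least $1-\delta$. For every policy $\pi$ and every plan $w$ with $z_t(w)\le\pi(x_t)$ for all $t$,*

$$\sum_{t=1}^T\big(\ell_t(a_t)-\langle\pi(x_t),\ell_t\rangle\big)\le\sum_{t=1}^T\|\pi(x_t)-z_t(w)\|_1+2\,\mathrm{pen}(w)+18\beta KT+\frac{3\iota}\beta .$$

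The proof (Appendix B.2) uses $F$ twice. It serves first as the potential of the algorithm, and then as a multiscale substitute for a union bound over plans.

## 4 The sharp rate for every entropy profile

**Choice of tree.** We approximate a policy from below by a sum of nonnegative increments, the $k$-th of size $O(2^{-k})$. The root is a sum node with one choice node per increment. That node has squared width $O(2^{-k})$, so its learning rate can be of order $\beta2^k$. Different scales lie on different paths, so together they pay the term $\beta KT$ only once.

**Theorem 3 (Upper bound).** *If $\Pi$ has entropy at most $\mathcal E$, then for all $\alpha\in(0,1]$ and $\delta\in(0,1)$,*

$$R^{\rm adv}_{T,\delta}(\Pi)\le8\alpha KT+48\sqrt{KT\textstyle\int_\alpha^1\mathcal E(\varepsilon)\,d\varepsilon}+15\sqrt{KT\iota}.$$

The proof is in Appendix C.1. For $\mathcal E(\varepsilon)=\varepsilon^{-p}$ and fixed $p,\delta$, the bound has order $\sqrt{KT}$ if $p<1$, $\sqrt{KT\log(KT)}$ if $p=1$, and $(KT)^{p/(p+1)}$ if $p>1$.

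**Main result.** The next theorem shows that this bound cannot be improved, even for i.i.d. data (proof in Appendix D.3).

**Theorem 4 (Minimax rate).** *There are absolute constants $c,C,T_0>0$ such that the following holds. Let $K\ge2$, $T\ge T_0$, $0<\delta\le1/T$, and let $\mathcal E\ge\log K$ be any profile. Put*

$$R^\star:=\min\big\{T,\ \Psi(\mathcal E)+\sqrt{KT\log(1/\delta)}\big\}.$$

*Then, with suprema over all context spaces and classes of entropy at most $\mathcal E$,*

$$cR^\star\le\sup_\Pi R^{\rm iid}_{T,\delta}(\Pi)\le\sup_\Pi R^{\rm adv}_{T,\delta}(\Pi)\le CR^\star .$$

*The same holds if entropy is measured in the supremum norm.*

A constant profile $\mathcal E\equiv\log N$ gives $\min\{T,\sqrt{KT\log(N/\delta)}\}$. Thus the factor $\sqrt{\log K}$ lost in the i.i.d. lower bound of [1] disappears for high-probability regret.

For power laws, a single class is hard for all large horizons, already at constant confidence (proof in Appendix D.4).

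**Theorem 5 (The threshold $p=1$ is real).** *For every $p>1$ and $K\ge2$ there is a class with supremum-norm entropy at most $\varepsilon^{-p}$ and the following properties.*

*(a) If $T\ge\max\{T_0(p),K^p\}$, every learner has, in some i.i.d. environment,*

$$\mathbb P\Big(\mathrm{Reg}(T)\ge\tfrac1{400}(KT)^{p/(p+1)}\Big)\ge\tfrac18 .$$

*(b) If $K=2$ and $p<2$, some learner has $\mathbb E\,\mathrm{Reg}(T)=O_p(\sqrt T)$ in every i.i.d. environment.*

Part (a) shows that the integrability condition of [8] is not merely technical. The two parts are compatible because regret can be negative. The learner in (b) compensates for frequent shortfalls with rare large gains.

**Overview of techniques.** At scale $\varepsilon$, each hard policy puts probability $\varepsilon$ on some risky actions whenever its own random bit in the context is on. Risky actions are slightly worse than safe ones on average, but one bit may predict when they are better. Since there are exponentially many bits, a small sample cannot even reveal whether such a bit exists. The learner must either pay for a large sample or risk missing the good policy.

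Combining scales takes more care, because finding the signal at one scale can earn enough to offset the regret at all the others. We therefore plant signals only at a set of scales that the learner neglects simultaneously, with probability greater than $1/T$.

## 5 Softmax and rectified policies

Nesting the choice nodes, instead of summing them, gives a second bound. It involves the class $\sqrt\Pi:=\{\sqrt\pi:\pi\in\Pi\}$ (proof in Appendix C.2).

**Theorem 6 (Dudley's integral for square roots).** *If $\sqrt\Pi$ has entropy at most $\mathcal E$, then for all $\alpha\in(0,1]$ and $\delta\in(0,1)$,*

$$R^{\rm adv}_{T,\delta}(\Pi)\le16\alpha KT+192\sqrt{KT}\int_\alpha^1\sqrt{\mathcal E(\varepsilon)}\,d\varepsilon+15\sqrt{KT\iota}.$$

*In particular, this holds for $\Pi=\mathrm{softmax}\circ\mathcal F$ whenever the score class $\mathcal F$ has entropy at most $\mathcal E$.*

As an example, let a context consist of $K$ vectors $x^1,\dots,x^K$ in the unit ball of an infinite-dimensional Hilbert space. Consider the scores $f_\theta(x)=(\langle\theta,x^a\rangle)_{a\in[K]}$ with $\|\theta\|\le B$.

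**Theorem 7 (The link function changes the rate).**

*(a) The softmax policies $\mathrm{softmax}\circ f_\theta$ satisfy*

$$R^{\rm adv}_{T,\delta}=O\big(B\sqrt{KT}\log^{3/2}(KT)+\sqrt{KT\iota}\big).$$

*(b) Let $K=2$ and $B=1$. The rectified policies $\pi_\theta(1|x)=\max\{0,\langle\theta,x^1\rangle\}$ satisfy, for $\delta<1/8$ and large $T$,*

$$\Omega\big(T^{2/3}/\log T\big)\le R^{\rm iid}_{T,\delta}\le R^{\rm adv}_{T,\delta}\le O\big(T^{2/3}\log^{1/3}T+\sqrt{T\iota}\big).$$

The proof is in Appendix E.

## 6 Conclusion

We determined the minimax high-probability regret of agnostic contextual bandits for every entropy profile. It is governed by the square root of the integrated entropy, and it is the same for i.i.d. and adaptive environments. Three questions remain. Theorem 4 concerns the worst class with a given profile, and individual classes may be easier. At constant confidence we matched the upper bound for power laws with $p>1$, but not for all profiles. Finally, Balanced Hedge enumerates covers, and we do not know whether an oracle-efficient algorithm attains the same rates.

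## A Technical tools

**Lemma A.1.** *Let $Z\in[L,U]\subset[0,\infty)$ be random, with $\sqrt U-\sqrt L\le s$. Then $\log\mathbb Ee^{\lambda Z}\le\lambda e^{\lambda s^2}\mathbb EZ$ for every real $\lambda$.*

*Proof.* A distribution on $[L,U]$ with mean $\mu$ has variance at most $(U-\mu)(\mu-L)$ [7]. Since $\mu^2+UL\ge2\mu\sqrt{UL}$, this is at most $s^2\mu$.

Apply this to the exponential tilts of $Z$. The function $\psi(y)=\log\mathbb Ee^{yZ}$ satisfies $\psi''\le s^2\psi'$, so $\psi'(y)e^{-s^2y}$ is nonincreasing. If $\lambda>0$, then $\psi'\le e^{\lambda s^2}\mathbb EZ$ on $[0,\lambda]$. If $\lambda<0$, then $\psi'\ge e^{\lambda s^2}\mathbb EZ$ on $[\lambda,0]$. Integrating gives the claim. ∎

**Lemma A.2 (Approximation from below).** *Given $v_2,\dots,v_m\in\mathbb R^K$, set $l_1=0$ and*

$$d_k=\min\big\{2^{2-k},\,(v_k-2^{-k}-l_{k-1})_+\big\},\qquad l_k=l_{k-1}+d_k .$$

*If $g\in[0,1]^K$ and $\|v_k-g\|_\infty\le2^{-k}$ for all $k$, then $g-2^{1-k}\le l_k\le g$ for all $k$.*

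*Proof.* The case $k=1$ is clear. By induction, $v_k-2^{-k}-l_{k-1}\le g-l_{k-1}\le2^{2-k}$. Hence $l_k=\max\{l_{k-1},v_k-2^{-k}\}$, which lies in the stated range. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Drop the index $t$ and fix $\sigma\in\{\pm1\}$. Put $D_u:=\sigma\big(F_u(S+\sigma\langle z(\cdot),g\rangle)-F_u(S)\big)$. At a leaf, $D_u=\langle z(u),g\rangle$. At a sum node, $D_u=\sum_vD_v$. At a choice node,

$$\sigma D_u=\frac1{\eta_u}\log\sum_{v\in\mathcal C(u)}P(v|u)\,e^{\sigma\eta_uD_v}.$$

By induction, $D_u$ lies between the least and the greatest value of $\langle z(w),g\rangle$ over plans $w$ of the subtree at $u$. At a choice node, every $D_v$ with $v\in\mathcal C(u)$ lies in this same interval.

The number $\sqrt{\langle z,g\rangle}$ is a weighted Euclidean seminorm of $\sqrt z$. So the square roots of the two endpoints differ by at most $\omega_u\sqrt{\|g\|_1}$, and Lemma A.1 gives

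$$\sigma D_u\le e^{\sigma\eta_u\omega_u^2\|g\|_1}\sum_vP(v|u)\,\sigma D_v .$$

Let $\beta_u$ be the largest sum of $\eta\omega^2$ along a path from $u$ to a leaf, and let $\bar z_u$ be the mean advice of the subtree. The map $b\mapsto\sigma e^{\sigma b}$ is increasing for both signs. Induction over both node types therefore yields $\sigma D_u\le\sigma e^{\sigma\beta_u\|g\|_1}\langle\bar z_u,g\rangle$. At the root,

$$F(S+\sigma\langle z(\cdot),g\rangle)-F(S)\le\sigma e^{\sigma\beta\|g\|_1}\langle\bar z(S),g\rangle .$$

Apply this to $(+1,2g)$ and to $(-1,2g')$, average the two inequalities, and use the convexity of $F$. ∎

### B.2 Proof of Theorem 2

Write $y_t:=\|\hat\ell_t\|_1\le1/(4\beta)$.

**Step 1: estimated losses.** We have $\bar z_t=r_tq_t$ with $r_t=\min\{1,M_t\}$. Also $\langle q_t,\hat\ell_t\rangle=\ell_t(a_t)-4\beta y_t\in[0,1]$, which implies

$$e^{-2\beta y_t}\langle q_t,\hat\ell_t\rangle\ge\ell_t(a_t)-6\beta y_t .$$

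Apply Lemma 1 with $g=c_t\mathbf 1$ and $g'=\hat\ell_t$. Since $c_tM_t=c_tr_t$ and $e^{2\beta K}\le1+4\beta K$,

$$F(S_t)-F(S_{t-1})\le r_t\big(c_t-\ell_t(a_t)\big)+4\beta K+6\beta y_t .$$

We may replace $r_t$ by $1$. Indeed, if $c_t=1$ the bracket is nonnegative, and if $c_t=0$ then $r_t=1$. Sum over $t$ and use (1), noting that $1-\|z_t(w)\|_1=\|\pi(x_t)-z_t(w)\|_1$. This gives

$$\sum_t\ell_t(a_t)\le\sum_t\langle z_t(w),\hat\ell_t\rangle+\sum_t\|\pi(x_t)-z_t(w)\|_1+\mathrm{pen}(w)+4\beta KT+6\beta\sum_ty_t.\tag{2}$$

**Step 2: an exponential moment.** Let $\mathbb E_t$ condition on the past and on $(x_t,\ell_t)$. Let $b_t\in[0,2]^K$ be determined by this information, and put $X_t:=e^{2\beta y_t}y_tb_t(a_t)\le4y_t$.

Write $p=p_t(a_t)$, so that $y_t\le\ell_t(a_t)/(p+4\beta)$. The inequality $e^s\le1/(1-s)$ at $s=4\beta/(p+4\beta)$ gives $y_te^{4\beta y_t}\le\ell_t(a_t)/p$. Using $e^s-1\le se^s$,

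$$e^{\beta X_t/2}-1\le\tfrac\beta2\,b_t(a_t)\,y_te^{4\beta y_t}\le\tfrac\beta2\,\frac{b_t(a_t)\ell_t(a_t)}{p}.$$

Thus $\mathbb E_te^{\beta X_t/2}\le e^{\beta\langle b_t,\ell_t\rangle/2}$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_t\big(X_t-\langle b_t,\ell_t\rangle\big)\le2\iota/\beta.\tag{3}$$

Taking $b_t=\mathbf 1$ and using $\beta\le1/12$ gives $6\beta\sum_ty_t\le6\beta KT+\iota/\beta$.

**Step 3: uniform concentration.** Let $\kappa=e^{4\beta K}$, so that $\kappa\le\min\{2,1+8\beta K\}$. For the analysis only, define the scores $S'_t(u)=\sum_{s\le t}\langle z_s(u),\hat\ell_s-\kappa\ell_s\rangle$, and take $b_t=\bar z_t(S'_{t-1})$. Since $\kappa e^{-2\beta\kappa K}\ge1$, Lemma 1 gives

$$F(S_t')-F(S_{t-1}')\le X_t-\langle b_t,\ell_t\rangle .$$

By (3), $F(S'_T)\le2\iota/\beta$ with probability at least $1-\delta/2$. On this event, (1) shows that every pair $(\pi,w)$ in the theorem satisfies

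$$\sum_t\langle z_t(w),\hat\ell_t\rangle\le\sum_t\langle\pi(x_t),\ell_t\rangle+8\beta KT+\mathrm{pen}(w)+2\iota/\beta .$$

Substituting Steps 2 and 3 into (2) proves the theorem. ∎

## C Proofs of the upper bounds

We use the same tuning twice. Suppose that for every $\beta$ the learning rates can be chosen so that the tree is $\beta$-balanced and $\mathrm{pen}(w)\le H/\beta$ for all plans. With $\beta=\sqrt{(2H+3\iota)/(18KT)}$, the last three terms of Theorem 2 sum to at most

$$36\beta KT\le12\sqrt{KTH}+15\sqrt{KT\iota}.\tag{4}$$

If $\beta>1/(6K)$, this exceeds $T$, so the resulting regret bound holds trivially.

Both theorems are also trivial for $\alpha>1/8$. Otherwise let $m\ge2$ be the largest integer with $2^{-m-1}\ge\alpha$, so that $2^{1-m}\le8\alpha$.

### C.1 Proof of Theorem 3

Let $V_k$ be a sequential $2^{-k}$-cover of $\Pi$ with $\log|V_k|\le\mathcal E(2^{-k})$. The root is a sum node with one choice node for each $k=2,\dots,m$. The children of node $k$ are leaves indexed by $(v_2,\dots,v_k)\in V_2\times\dots\times V_k$. Such a leaf advises the vector $d_k$ of Lemma A.2, computed from $v_2(x_{1:t}),\dots,v_k(x_{1:t})$.

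Since $0\le d_k\le2^{2-k}$, every plan has advice in $[0,2]^K$, and node $k$ has squared width $2^{2-k}$. The rates $\eta_k=\beta2^{k-2}$ make the tree $\beta$-balanced, and

$$\beta\,\mathrm{pen}(w)\le\sum_{k=2}^m2^{2-k}\sum_{j=2}^k\mathcal E(2^{-j})\le8\sum_{j=2}^m2^{-j}\mathcal E(2^{-j})\le16\int_\alpha^1\mathcal E(\varepsilon)\,d\varepsilon .$$

For $\pi\in\Pi$, choose cover elements that track $\pi$ on the realized contexts. By Lemma A.2, the corresponding plan satisfies $\pi(x_t)-8\alpha\le z_t(w)\le\pi(x_t)$. Theorem 2 and (4) finish the proof. ∎

### C.2 Proof of Theorem 6

Now let $V_k$ be the corresponding covers of $\sqrt\Pi$. Use a tree of choice nodes that selects $v_2\in V_2$, then $v_3\in V_3$, and so on up to $v_m$. Treat nodes with one child as sum nodes. The leaf $(v_2,\dots,v_m)$ advises $\min\{l_m,1\}^2$, with $l_m$ from Lemma A.2.

Leaves below a node that selects $v_k$ share $l_{k-1}$. That node therefore has width $\omega_k=2^{3-k}$. Set

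$$\Gamma:=\sum_{k=2}^m\omega_k\sqrt{\log|V_k|}\le16\int_\alpha^1\sqrt{\mathcal E(\varepsilon)}\,d\varepsilon,\qquad\eta_k:=\frac{\beta\sqrt{\log|V_k|}}{\Gamma\omega_k}.$$

The tree is $\beta$-balanced, and $\mathrm{pen}(w)=\Gamma^2/\beta$. Lemma A.2 with $g=\sqrt{\pi(x_t)}$ supplies a plan with $\pi(x_t)-16\alpha\le z_t(w)\le\pi(x_t)$. Apply Theorem 2 and (4).

Finally, if $\pi=\mathrm{softmax}(f)$, the gradient of $\sqrt{\pi(a)}$ in $f$ has $\ell_1$ norm $\sqrt{\pi(a)}(1-\pi(a))\le1$. So a cover of $\mathcal F$ yields a cover of $\sqrt\Pi$ at the same scale. ∎

## D Proofs of the lower bounds

### D.1 Some preparations

All losses have the form $\ell_t(a)=(1-Y_t(a))/2$. With $W:=\sum_tY_t(a_t)$,

$$2\,\mathrm{Reg}(T)=\sup_{\pi\in\Pi}\sum_t\langle\pi(x_t),Y_t\rangle-W.\tag{5}$$

A *null environment* $\mathbb P_0$ is an i.i.d. environment with two kinds of action. *Safe* actions have $Y_t(a)=0$. For *risky* actions, the $Y_t(a)\in\{\pm1\}$ are independent given $x_t$, with mean $-\Delta(x_t)$, where $0\le\Delta\le1/4$. Let $D:=\sum_t\Delta(x_t)\mathbb 1\{a_t\text{ is risky}\}$.

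**Lemma D.1 (Low regret limits exploration).** *Suppose $\Pi$ contains a policy that plays only safe actions. If $\tau\ge\sqrt{8T}$ and $\mathbb P_0(\mathrm{Reg}(T)\ge\tau)<1/8$, then $\mathbb P_0(W\le\tau,\ D\le3\tau)\ge3/4$.*

*Proof.* The variable $W+D$ is a sum of martingale differences with total variance at most $T$. By Chebyshev's inequality, $|W+D|\le\tau$ with probability at least $7/8$. By (5), $\mathrm{Reg}(T)<\tau$ implies $W>-2\tau$. Together with $D\ge0$, these two events imply the claim. ∎

**Lemma D.2 (Little exploration reveals nothing).** *Let $T\ge2$, and let $(B_j)_{j\in J}$ be finitely many disjoint sets of pairs (context, risky action). For each $j$, let $\rho_j\in[0,3/4]$, let $b_j\ge0$ be an integer, and let $\phi_{j,1},\dots,\phi_{j,N_j}:\mathcal X\to[-1,1]$. Assume*

$$\mathbb E[\phi_{j,h}(x)\phi_{j,h'}(x)]\le T^{-5}\ \text{ for }h\ne h',\qquad e^{2\rho_j^2b_j}\le T^{-5}N_j .$$

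*For $\mathbf h=(h_j)_j$, let $\mathbb P_{\mathbf h}$ add $\rho_j\phi_{j,h_j}(x)$ to the mean of $Y(a)$ whenever $(x,a)\in B_j$. Let $A$ be a transcript event on which each $B_j$ is visited at most $b_j$ times. Then*

$$\max_{\mathbf h}\mathbb P_{\mathbf h}(A)\ge\mathbb P_0(A)-3|J|T^{-2}.$$

*Proof.* Fix $j$ and drop it from the notation. A visit to $B$ in round $t$ multiplies the likelihood ratio by $1+\rho\phi_h(x_t)\zeta_t$, where

$$\zeta_t=\frac{Y_t(a_t)}{1-\Delta(x_t)Y_t(a_t)}.$$

Under $\mathbb P_0$, given the past and $(x_t,a_t)$, this variable has mean $0$ and second moment $1/(1-\Delta(x_t)^2)\le2$.

Let $\Lambda_t(h)\ge0$ be the product of these factors up to round $t$, counting only the first $b$ visits. It is a martingale. Its square, divided by $1+2\rho^2$ for each counted visit, is a supermartingale. Hence $\mathbb E_0\Lambda_t(h)^2\le e^{2\rho^2b}$.

Let $Z_t=N^{-1}\sum_h\Lambda_t(h)$. We bound the indicator of a counted visit by $1$ and use that $x_t$ is independent of the past:

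$$\mathbb E_0(Z_t-Z_{t-1})^2\le2\,\mathbb E_0\Big(\frac1N\sum_h\Lambda_{t-1}(h)\phi_h(x_t)\Big)^2\le2T^{-5}\big(\mathbb E_0Z_{t-1}^2+1\big).$$

Since $\mathbb E_0Z_{t-1}^2\ge1$, we get $\mathbb E_0Z_T^2\le(1+4T^{-5})^T\le1+9T^{-4}$. Therefore $\mathbb E_0|Z_T-1|\le3T^{-2}$.

Now average over independent uniform $h_j$. On $A$, the averaged likelihood ratio is $\prod_jZ_{j,T}\ge1-\sum_j|Z_{j,T}-1|$. Integrating over $A$ proves the claim. ∎

### D.2 The hard class

Fix a profile $\mathcal E$. Put $n_0=\mathcal E(1)$ and $n_k=\mathcal E(2^{-k})-\mathcal E(2^{1-k})$ for $k\ge1$. Let $K'$ be the largest power of two with $K'\le K/2$, so $K'\ge K/4$. The first $K'$ actions are risky and the rest are safe. For each level $k\ge0$, define

$$s_k=\min\{2^k,K'\},\qquad G_k=K'/s_k,\qquad\mu_k=2^{-k}s_k,\qquad N_k=\lfloor e^{n_k}/(2K)\rfloor .$$

At level $k$, split the risky actions into $G_k$ groups of size $s_k$.

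A context is a pair $(k,\xi)$ with $\xi\in\{\pm1\}^{N_k}$. A policy in the class $\Pi_{\mathcal E}$ picks one option for each level and uses it on contexts of that level.

- The *safe option* plays a uniformly random safe action.
- The option $(g,h)\in[G_k]\times[N_k]$ gives probability $2^{-k}\mathbb 1\{\xi_h=1\}$ to each action in group $g$. It spreads the remainder evenly over the safe actions.

Level $k$ has $1+G_kN_k\le e^{n_k}$ options, and each is within $2^{-k}$ of the safe option in the supremum norm. Using the safe option at all levels with $2^{-k}\le\varepsilon$ gives an $\varepsilon$-cover. Its log-size is at most $\sum_{k:2^{-k}>\varepsilon}n_k\le\mathcal E(\varepsilon)$.

**Proposition D.3.** *Let $T\ge3$. Let $J$ be a finite nonempty set of levels with $n_k\ge14\log T$ for $k\in J$, and put $I=\sum_{k\in J}2^{-k}n_k$. Suppose*

$$600\sqrt{KT\log T}\le r\le\min\Big\{T,\ \sqrt{KTI},\ \min_{k\in J}2^{-k}KT\Big\}.$$

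*Then against $\Pi_{\mathcal E}$, every learner has $\mathbb P(\mathrm{Reg}(T)\ge r/200)\ge2^{-|J|-2}>1/T$ in some i.i.d. environment.*

*Proof.* The hypotheses give $K\le T$, and $2^k\le KT/r\le T/600^2$ for $k\in J$. Hence $2^{|J|+2}<T$. Put $\tau=r/200\ge\sqrt{8T}$.

**The null environment.** Draw level $k\in J$ with probability $\lambda_k=2^{-k}n_k/I$, and draw $\xi$ uniformly. On level $k$ use the gap

$$\Delta_k=\frac{r}{16\mu_kT}.$$

Since $\mu_k\ge\frac14\min\{1,2^{-k}K\}\ge r/(4T)$, we have $\Delta_k\le1/4$. If $\mathbb P_0(\mathrm{Reg}(T)\ge\tau)\ge1/8$, we are done. Otherwise Lemma D.1 shows that $E=\{W\le\tau,\ D\le3\tau\}$ has probability at least $3/4$.

**Neglected levels.** Let $Q_{k,g}$ count the rounds with level $k$ and an action in group $g$. Put $b_k=\lfloor n_k/(36\Delta_k^2)\rfloor$. Draw uniform groups $g_k\in[G_k]$, independently of the transcript, and call level $k$ *exposed* if $Q_{k,g_k}>b_k$. Because $G_k\mu_k=2^{-k}K'$,

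$$\frac{\lambda_k\Delta_k}{n_kG_k}=\frac r{16K'TI}\le\frac1{4r}.$$

Given a transcript in $E$, Markov's inequality bounds the expected $\lambda$-weight of the exposed levels by

$$\sum_{k\in J}\lambda_k\frac{36\Delta_k^2}{n_kG_k}\sum_gQ_{k,g}\le\frac{9D}r\le0.135 .$$

This weight thus exceeds $1/2$ with conditional probability at most $0.27$. So we can fix the groups $(g_k)$ such that, with $\mathbb P_0$-probability at least $1/2$, $E$ holds and the unexposed levels have weight at least $1/2$.

By the pigeonhole principle, there is a fixed set $J'\subseteq J$ of weight at least $1/2$ for which

$$A:=\{W\le\tau,\ \ Q_{k,g_k}\le b_k\text{ for all }k\in J'\}\quad\text{has}\quad\mathbb P_0(A)\ge2^{-|J|-1}.$$

**Planting the signal.** For $k\in J'$, let $B_k$ consist of the level-$k$ contexts paired with the actions in group $g_k$. Take $\rho_k=3\Delta_k$. Let $\phi_{k,h}$ equal $\xi_h$ on level $k$ and $0$ elsewhere. These functions are orthogonal, and

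$$e^{2\rho_k^2b_k}/N_k\le4Ke^{-n_k/2}\le T^{-5}.$$

Lemma D.2 gives $\mathbf h$ with $\mathbb P_{\mathbf h}(A)\ge2^{-|J|-1}-3|J|T^{-2}$.

Let $\pi$ use option $(g_k,h_k)$ on levels in $J'$ and the safe option elsewhere. Under $\mathbb P_{\mathbf h}$, the variables $\langle\pi(x_t),Y_t\rangle\in[-1,1]$ are i.i.d. with mean $\sum_{k\in J'}\lambda_k\mu_k\Delta_k\ge r/(32T)$. By Hoeffding's inequality, their sum is at least $r/64$, except with probability $T^{-2}$.

When this and $A$ both hold, (5) gives $2\,\mathrm{Reg}(T)\ge r/64-\tau\ge2\tau$. This has probability at least $2^{-|J|-1}-(3|J|+1)T^{-2}\ge2^{-|J|-2}$. ∎

### D.3 Proof of Theorem 4

The upper bound follows from Theorem 3. We prove the two terms of the lower bound separately.

**The confidence term.** This is an i.i.d. version of the bound in [16]. Take the $K$ constant deterministic policies, whose entropy is at most $\log K\le\mathcal E$. Let

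$$\Delta^2=\min\Big\{\frac14,\ \frac{K\log(1/\delta)}{8T}\Big\}.$$

Then $T\Delta^2\ge\frac14\log T$, which is as large as we need for $T\ge T_0$.

Under $\mathbb P_0$, let all $Y_t(a)$ be independent uniform signs. Choose an action $i$ whose number of plays $Q$ has $\mathbb E_0Q\le T/K$. Let $\mathbb P_i$ change the mean of $Y_t(i)$ to $\Delta$. On transcripts, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T\Delta^2/K$. Consider

$$A=\Big\{Q\le3T/4,\ \sum_{t:a_t\ne i}Y_t(a_t)\le\Delta T/16\Big\}.$$

The Markov and Chebyshev inequalities give $\mathbb P_0(A)\ge\frac13-\frac{256}{T\Delta^2}\ge\frac14$. Data processing gives $\mathrm{KL}\ge\mathbb P_0(A)\log(1/\mathbb P_i(A))-\log2$. Hence $\mathbb P_i(A)\ge\sqrt\delta/16$.

Given a transcript in $A$, at least $T/4$ of the $Y_t(i)$ are unobserved, and under $\mathbb P_i$ they are independent with mean $\Delta$. By Chebyshev's inequality, their sum is at least $\Delta T/8$ with probability at least $1/2$. So $\mathrm{Reg}(T)\ge\Delta T/32$ with probability at least $\sqrt\delta/32>\delta$. This is a lower bound of order $\min\{T,\sqrt{KT\log(1/\delta)}\}$.

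**The entropy term.** Let $r=\min\{T,\Psi(\mathcal E)/4\}$. If $r<600\sqrt{KT\log T}$, the confidence term is already of order $R^\star$.

Otherwise let $m\ge0$ be the largest integer with $2^{-m}KT\ge r$. Then $2^{-m}KT<\Psi(\mathcal E)/2$, so the definition of $\Psi$ forces $\int_{2^{-m}}^1\mathcal E\ge4r^2/(KT)$. Therefore

$$\sum_{k=0}^m2^{-k}n_k\ge\frac12\sum_{j=0}^m2^{-j}\mathcal E(2^{-j})\ge\frac12\int_{2^{-m}}^1\mathcal E(\varepsilon)\,d\varepsilon\ge\frac{2r^2}{KT}.$$

Let $J=\{k\le m:n_k\ge14\log T\}$. The omitted levels contribute at most $28\log T\le r^2/(KT)$, so $I\ge r^2/(KT)$. Proposition D.3 gives $R^{\rm iid}_{T,\delta}(\Pi_{\mathcal E})\ge r/200$. Taking the larger of the two bounds proves the theorem. ∎

### D.4 Proof of Theorem 5

Use $\Pi_{\mathcal E}$ with $\mathcal E(\varepsilon)=\varepsilon^{-p}$, so that $2^{kp}/2\le n_k\le2^{kp}$.

**(a)** Let $k$ be the least integer with $2^{k(p+1)}\ge KT$, and let $r=\frac12(KT)^{p/(p+1)}$. Each of $n_k$, $2^{-k}KT$ and $\sqrt{KT2^{-k}n_k}$ is at least $r$. We have $r\le T$ because $T\ge K^p$. We have $r\ge600\sqrt{KT\log T}\ge14\log T$ for $T\ge T_0(p)$, because $p>1$. Apply Proposition D.3 with $J=\{k\}$.

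**(b)** Exp4 with $N$ experts has expected regret at most $\sqrt{2KT\log N}$ on any fixed sequence of at most $T$ rounds [21, Theorem 18.1].

For each level $k$, toss one coin with heads probability $2^{-k}$. On tails, play the safe action in every round of that level. On heads, run Exp4 on those rounds, with the experts "always safe" and "risky exactly when $\xi_h=1$" for $h\in[N_k]$.

Condition on the data, which are independent of the coins. Relative to the safe action, the loss of each option is $2^{-k}$ times that of its expert. The learner's expected loss is likewise $2^{-k}$ times that of Exp4. Summing over levels,

$$\mathbb E\,\mathrm{Reg}(T)\le\sum_{k\ge0}2^{-k}\cdot2\sqrt{T2^{kp}}=O_p(\sqrt T).\qquad∎$$

## E Proof of Theorem 7

**Upper bounds.** We turn a mistake bound into a cover, as in [5]. Process the $KT$ vectors $x^a_t$ in order, starting from $\hat\theta=0$. While $|\langle\theta-\hat\theta,x_t^a\rangle|>\varepsilon$, add $\pm\varepsilon x_t^a$ to $\hat\theta$, with the sign of this inner product. Then output $\langle\hat\theta,x_t^a\rangle$.

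Each update decreases $\|\theta-\hat\theta\|^2$ by at least $\varepsilon^2$, so there are at most $B^2/\varepsilon^2$ updates. Their positions and signs determine the outputs from the contexts seen so far. The score class therefore has entropy at most $B^2\varepsilon^{-2}\log(2KT+1)$.

Part (a) follows from Theorem 6 with $\alpha=1/(KT)$. Rectification is $1$-Lipschitz, so the upper bound in (b) follows from Theorem 3 with $\alpha=(\log T/T)^{1/3}$.

**The instance.** Let $T$ be large and let $n\in[T^{2/3},2T^{2/3}]$ be even. Put

$$L=10\log T,\qquad\nu=\sqrt{L/n},\qquad\Delta=\frac1{60L},\qquad\tau=\frac{\Delta T^{2/3}}{50}.$$

By Hoeffding's inequality and a union bound, there are $N=\lfloor e^{n/16}\rfloor$ vectors $\sigma_h\in\{\pm1\}^n$ with pairwise Hamming distances in $[n/4,3n/4]$.

Draw $\xi\in\{\pm1\}^n$ uniformly, and set $x^1=\xi/\sqrt n$ and $x^2=0$. Action 1 is risky with gap $\Delta$, and action 2 is safe. The parameter $\theta=0$ always plays the safe action. With $U_h=\langle\sigma_h,\xi\rangle$, the parameter $\theta_h=\sigma_h/\sqrt n$ plays action 1 with probability $(U_h)_+/n$.

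Define $\phi_h=-\cos(\nu U_h)$. If $\sigma_h$ and $\sigma_{h'}$ are at distance $d\in[n/4,3n/4]$, then

$$\mathbb E\,\phi_h\phi_{h'}=\tfrac12\big(\cos^{d}(2\nu)+\cos^{n-d}(2\nu)\big)\le e^{-L/2}=T^{-5}.$$

Here we used $\cos y\le e^{-y^2/2}$ for $|y|\le1$.

**The policy correlates with its signal.** Write $U=U_h$ and $\chi(y)=\mathbb E\cos(yU)=\cos^ny\ge0$. We use the identity $|s|=c_0\int_0^\infty(1-\cos(ys))\,y^{-2}dy$, where $c_0=0.636\ldots$. It gives

$$\mathbb E\big[|U|\cos(\nu U)\big]=c_0\int_0^\infty\frac{\chi(\nu)-\frac12\chi(\nu+y)-\frac12\chi(\nu-y)}{y^2}\,dy .$$

Since $\chi''(y)=n\cos^{n-2}(y)\,(n\sin^2y-1)$, the function $\chi$ is convex on $[\nu/2,3\nu/2]$. So the integrand is nonpositive for $y\le\nu/2$.

For $y>\nu/2$, the positive term contributes at most $2\chi(\nu)/\nu\le2T^{-5}/\nu$. Among the negative terms, keep only $\chi(\nu-y)$ on $y\in[\nu-n^{-1/2},\nu]$, where it is at least $1/2$. The integral is then at most

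$$\frac{2T^{-5}}\nu-\frac1{4\sqrt n\,\nu^2}\le-\frac{\sqrt n}{8L}.$$

By the symmetry of $U$, we obtain $\mathbb E[U_+\phi_h]\ge\sqrt n/(30L)$ and $\mathbb EU_+\le\sqrt n/2$. Hence

$$\mathbb E\Big[\frac{U_+}n\Big(-\Delta+\frac{\phi_h}2\Big)\Big]\ge\frac\Delta{2\sqrt n}.\tag{6}$$

**Conclusion.** Note that $\tau\ge\sqrt{8T}$ for large $T$. If $\mathbb P_0(\mathrm{Reg}(T)\ge\tau)\ge1/8$, we are done. Otherwise, by Lemma D.1, with probability at least $3/4$ we have $W\le\tau$ and at most $3\tau/\Delta\le n/16$ risky plays.

Apply Lemma D.2 with one set containing all risky pairs, $\rho=1/2$ and $b=\lfloor n/16\rfloor$. Its hypothesis holds because $e^{2\rho^2b}/N\le2e^{-n/32}\le T^{-5}$. We obtain $h$ with $\mathbb P_h(W\le\tau)\ge3/4-3T^{-2}$.

By (6), the sum $\sum_t\langle\pi_{\theta_h}(x_t),Y_t\rangle$ has mean at least $\Delta T^{2/3}/3$ under $\mathbb P_h$. By Hoeffding's inequality, it exceeds $3\tau$ with probability tending to one. So (5) gives $\mathbb P_h(\mathrm{Reg}(T)\ge\tau)\ge1/2$ for large $T$. Since $\tau=\Omega(T^{2/3}/\log T)$, the proof is complete. ∎
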